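\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wt}[1]{\widetilde{#1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Stability of Optimal Transport Plans]{A Short Proof of the Li--Nochetto Stability Estimate for Optimal Transport Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Nochetto bounded the $L^2$ distance between an optimal transport map with a smooth convex potential and any optimal plan between perturbations of its two marginals. We prove their theorem, with the same hypotheses and constants, by adding three Taylor inequalities for the potential, averaging, and applying the triangle inequality. The proof needs no convex duality, no preliminary stability result for fixed marginals, and no Lipschitz bound for the map. It also gives a stronger estimate, with asymptotically sharp constants. The convergence rates for semi-discrete and fully-discrete schemes follow.
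\end{abstract}

\maketitle

\section{Introduction}

Many algorithms for optimal transport (OT) replace the given measures by discrete ones and then solve the new problem. Their accuracy depends on how far an optimal plan can move when its marginals move. In this section we fix notation, state the answer given by Li and Nochetto \cite{LN}, and explain how we shorten its proof.

\subsection{Optimal Transport with Quadratic Cost}
Let $P_2(\Rd)$ be the set of Borel probability measures on $\Rd$ with finite second moment. Measures on subsets of $\Rd$ are regarded as measures on $\Rd$. For $\mu,\nu\in P_2(\Rd)$, a \emph{transport plan} is a probability measure on $\Rd\times\Rd$ with marginals $\mu$ and $\nu$, and $\Pi(\mu,\nu)$ denotes the set of these plans. The formula
\[
W_2(\mu,\nu):=\min_{\gamma\in\Pi(\mu,\nu)}\Big(\int|x-y|^2\,d\gamma(x,y)\Big)^{\frac12}
\]
defines a metric on $P_2(\Rd)$ \cite[Section 5.1]{San}, and the minimizers are the \emph{optimal plans}. A map $T$ is \emph{optimal} from $\mu$ to $\nu$ if $T_\#\mu=\nu$ and the plan $(id,T)_\#\mu$ is optimal. When $\mu$ has a density, such a map exists and is the gradient of a convex function $\varphi$ \cite{Bre}.

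Let $\mu_h,\nu_h\in P_2(\Rd)$ be perturbations of $\mu,\nu$. Given any plans $\alpha_h\in\Pi(\mu,\mu_h)$ and $\beta_h\in\Pi(\nu_h,\nu)$, we set
\begin{equation}\label{eq:ab}
a:=\Big(\int|x-x'|^2\,d\alpha_h(x,x')\Big)^{\frac12},\qquad
b:=\Big(\int|y'-y|^2\,d\beta_h(y',y)\Big)^{\frac12},
\end{equation}
and we abbreviate $e:=a+b$ and $W:=W_2(\mu,\nu)$. The error of a plan $\gamma_h\in\Pi(\mu_h,\nu_h)$ is
\[
\mathcal{E}(\gamma_h):=\Big(\int|T(x')-y'|^2\,d\gamma_h(x',y')\Big)^{\frac12}.
\]

\subsection{Earlier Stability Results and Our Contribution}
Suppose that $T=\nabla\varphi$, where both $\varphi$ and $\frac\lambda2|\cdot|^2-\varphi$ are convex. The main theorem of Li and Nochetto \cite[Theorem 3.5]{LN} states that every optimal plan $\gamma_h\in\Pi(\mu_h,\nu_h)$ satisfies
\begin{equation}\label{eq:LN}
\mathcal{E}(\gamma_h)\le 2\lambda^{\frac12}e^{\frac12}(W+e)^{\frac12}+\lambda a+b.
\end{equation}
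Their proof extends an argument of Ambrosio reported by Gigli \cite{Gig}, and has four parts:
\begin{enumerate}[(i)]
\item the Legendre transform $\varphi^*$ is uniformly convex \cite[Lemma 2.2]{LN};
\item hence the error of a plan in $\Pi(\mu,\nu)$ is controlled by its excess cost \cite[Proposition 3.1]{LN};
\item gluing $\alpha_h,\gamma_h,\beta_h$ produces a plan in $\Pi(\mu,\nu)$ with small excess cost;
\item $T$ is $\lambda$-Lipschitz \cite[Lemma 2.3]{LN}, so the estimate for the glued plan can be transferred to $\gamma_h$.
\end{enumerate}
Gallou\"et, M\'erigot and Thibert \cite{GMT} adapt (ii) and (iii) to other costs. Wang and Wang \cite[Lemma 7]{WW}, who work with a fixed source, shorten (i) and (ii) by testing the supremum that defines $\varphi^*$ at one point. For a fixed source and compact supports, a related bound has a short proof by duality \cite{MDC}. Balakrishnan and Manole \cite[Theorem 3]{BM}, building on \cite{MBNW}, obtain a bound linear in $a$ and $b$ when $\varphi$ is also strongly convex, and remove this extra hypothesis when $\nu_h=\nu$ \cite[Corollary 2]{BM}. For estimates that assume regularity of $\mu$ instead of $T$, see \cite{For} and its references.

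We replace (i), (ii) and (iv) by one telescoping sum. Take points $x,x',y',y$ linked by $\alpha_h,\gamma_h,\beta_h$, and write $y=T(z)$. We follow $\varphi$ along the path
\[
x\;\longrightarrow\;x'\;\longrightarrow\;x'+\lambda^{-1}\big(y-T(x')\big)\;\longrightarrow\;z,
\]
using one Taylor inequality on each leg. The two endpoints both have law $\mu$, so $\varphi$ drops out on average. What remains, after the triangle inequality, is
\begin{equation}\label{eq:new}
\mathcal{E}(\gamma_h)\le\Big(\lambda^2a^2+4\lambda b\,(W+e)\Big)^{\frac12}+b.
\end{equation}
This implies \eqref{eq:LN}, and for $b=0$ it is the bound of \cite[Corollary 2]{BM}. To our knowledge the general form \eqref{eq:new} is new. The only facts from OT that we use to prove it are the gluing lemma and the triangle inequality for $W_2$.

\subsection{Outline}
Section \ref{S:reg} writes the hypothesis on $\varphi$ as a pair of Taylor inequalities. Section \ref{S:stab} proves \eqref{eq:LN} and \eqref{eq:new}, extends them to inexact plans and to the Wasserstein metric, and compares the argument with earlier ones. Sections \ref{S:semi} and \ref{S:fully} treat semi-discrete and fully-discrete schemes.

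\section{Regularity of the Potential}\label{S:reg}

Our hypothesis on $\mu,\nu\in P_2(\Rd)$ is that of \cite[Assumption 2.1]{LN}. It is in force throughout the paper.

\begin{Assumption}[$\lambda$-regularity]\label{A:reg}
There are $\lambda>0$ and $\varphi:\Rd\to\mathbb{R}$ such that $\varphi$ and $\frac\lambda2|\cdot|^2-\varphi$ are convex, and $T=\nabla\varphi$ is an optimal map from $\mu$ to $\nu$.
\end{Assumption}

We use the two convexity conditions only in their usual first-order form.

\begin{Lemma}[Taylor inequalities]\label{L:taylor}
The function $\varphi$ is differentiable everywhere, and
\begin{equation}\label{eq:taylor}
0\le\varphi(q)-\varphi(p)-\langle T(p),q-p\rangle\le\frac\lambda2|q-p|^2\qquad\forall\,p,q\in\Rd.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\xi$ and $\lambda p-\zeta$ be subgradients at $p$ of $\varphi$ and $\frac\lambda2|\cdot|^2-\varphi$, respectively. Then
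\[
\langle\xi,v\rangle\le\varphi(p+v)-\varphi(p)\le\langle\zeta,v\rangle+\tfrac\lambda2|v|^2\qquad\forall\,v\in\Rd.
\]
The choice $v=(\xi-\zeta)/\lambda$ forces $\xi=\zeta$, and both claims follow.
\end{proof}

\section{Stability of Optimal Transport Plans}\label{S:stab}

For a random vector $U$ we write $\|U\|:=(\E|U|^2)^{1/2}$, and $U\sim\rho$ means that $U$ has law $\rho$. We need the classical gluing lemma \cite[Lemma 5.5]{San} in its iterated form. One obtains it from the Markov chain whose transition kernels are the disintegrations of the given plans.

\begin{Lemma}[gluing]\label{L:glue}
Let $\rho_0,\dots,\rho_n\in P_2(\Rd)$ and $\sigma_k\in\Pi(\rho_{k-1},\rho_k)$ for $1\le k\le n$. There are random vectors $U_0,\dots,U_n$ on one probability space with $(U_{k-1},U_k)\sim\sigma_k$ for every $k$.
\end{Lemma}

\begin{Theorem}[stability of optimal plans]\label{T:main}
Let Assumption \ref{A:reg} hold. Let $\mu_h,\nu_h\in P_2(\Rd)$, $\alpha_h\in\Pi(\mu,\mu_h)$ and $\beta_h\in\Pi(\nu_h,\nu)$ be arbitrary. Define $a,b$ by \eqref{eq:ab}, and let $e=a+b$ and $W=W_2(\mu,\nu)$. Then every optimal plan $\gamma_h\in\Pi(\mu_h,\nu_h)$ satisfies
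\begin{equation}\label{eq:main}
\begin{aligned}
\mathcal{E}(\gamma_h)&\le\Big(\lambda^2a^2+4\lambda b\,(W+e)\Big)^{\frac12}+b\\
&\le 2\lambda^{\frac12}e^{\frac12}(W+e)^{\frac12}+\lambda a+b.
\end{aligned}
\end{equation}
\end{Theorem}

\begin{remark}[scope of \eqref{eq:main}]
The second line is exactly \cite[Theorem 3.5]{LN}. None of the measures needs a density or bounded support, $\varphi$ need not be strictly convex, and $\gamma_h$ need not be unique.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T:main}]
Gluing $\alpha_h$, $\gamma_h$, $\beta_h$ and $(T,id)_\#\mu$ gives random vectors with
\begin{equation}\label{eq:chain}
(X,X')\sim\alpha_h,\quad (X',Y')\sim\gamma_h,\quad (Y',Y)\sim\beta_h,\quad Y=T(Z),\quad Z\sim\mu.
\end{equation}
Put $V:=\lambda^{-1}(Y-T(X'))$. By \eqref{eq:taylor} with $p=X$, $p=X'$ and $p=Z$,
\begin{align*}
\varphi(X')-\varphi(X)&\le\langle T(X),X'-X\rangle+\tfrac\lambda2|X'-X|^2,\\
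\varphi(X'+V)-\varphi(X')&\le\langle T(X'),V\rangle+\tfrac\lambda2|V|^2,\\
\varphi(Z)-\varphi(X'+V)&\le\langle Y,Z-X'-V\rangle.
\end{align*}
Add the three lines and use $\langle T(X')-Y,V\rangle=-\lambda|V|^2$. With $u(p):=\langle T(p),p\rangle-\varphi(p)$, the result is
\begin{equation}\label{eq:sum}
\tfrac\lambda2|V|^2\le\tfrac\lambda2|X'-X|^2+\langle X',T(X)-Y\rangle+u(Z)-u(X).
\end{equation}
The function $u$ is $\mu$-integrable, by \eqref{eq:taylor} with $q=0$. Since $X$ and $Z$ have the same law, $\E\,u(Z)=\E\,u(X)$ and $\|Y\|=\|T(X)\|$. Multiplying \eqref{eq:sum} by $2\lambda$ and taking expectations therefore gives
\begin{equation}\label{eq:avg}
\|Y-T(X')\|^2\le\lambda^2a^2+\lambda\big(\|X'-Y\|^2-K^2\big),\qquad K:=\|X'-T(X)\|.
\end{equation}

The law of $(X',T(X))$ belongs to $\Pi(\mu_h,\nu)$, and $\|X-T(X)\|=W$. Thus $W_2(\mu_h,\nu)\le K\le W+a$. As $\gamma_h$ is optimal,
\begin{equation}\label{eq:cost}
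\|X'-Y\|\le W_2(\mu_h,\nu_h)+b\le W_2(\mu_h,\nu)+2b\le K+2b.
\end{equation}
Hence $\|X'-Y\|^2-K^2\le4b(K+b)\le4b(W+e)$. Inserting this in \eqref{eq:avg} and using $\mathcal{E}(\gamma_h)\le\|T(X')-Y\|+b$ proves the first inequality in \eqref{eq:main}. The second follows from $\sqrt{s+t}\le\sqrt s+\sqrt t$ and $b\le e$.
\end{proof}

The rest of the paper discusses this theorem and its consequences.

\begin{remark}[sharpness]\label{R:sharp}
We adapt the four-point configuration of \cite[Remark 3.7]{LN}. Let $d=2$ and $\varphi(x)=\frac\lambda2x_1^2$, and write $[p]:=\frac12(\delta_p+\delta_{-p})$. Fix $R>0$. Given $a,b>0$, define $s>0$ by $\lambda s(s+a)=Rb$. Set $p:=(s+a,R)$, $q:=(\lambda s,-b)$ and
\[
\mu=[(s,R)],\qquad\nu=[(\lambda s,0)],\qquad\mu_h=[p],\qquad\nu_h=[q].
\]
Assumption \ref{A:reg} holds, and matching atoms with the same sign gives plans $\alpha_h,\beta_h$ satisfying \eqref{eq:ab}. Since $\langle p,q\rangle=0$, all plans in $\Pi(\mu_h,\nu_h)$ are optimal. The one that sends $\pm p$ to $\mp q$ has
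\[
\mathcal{E}(\gamma_h)^2=\lambda^2(2s+a)^2+b^2=\lambda^2a^2+4\lambda bR+b^2.
\]
If $(a,b)\to0$ in any manner, then $s\to0$ and $W^2=R^2+(1-\lambda)^2s^2\to R^2$. The ratio of the two sides of \eqref{eq:new} thus tends to $1$. Here $\mu$ and $\nu$ vary with $(a,b)$, so the example concerns the constants in the general estimate, and not the rate for a fixed pair.
\end{remark}

Now let $\gamma_h\in\Pi(\mu_h,\nu_h)$ be any plan, and define
\begin{equation}\label{eq:eps}
\ve:=\Big(\int|x'-y'|^2\,d\gamma_h\Big)^{\frac12}-W_2(\mu_h,\nu_h),\qquad
\wt b:=b+\frac\ve2,\qquad\wt e:=e+\frac\ve2.
\end{equation}
The next two statements contain \cite[Corollaries 3.8 and 3.9]{LN}.

\begin{Corollary}[stability of inexact plans in $L^2$]\label{C:L2}
Every $\gamma_h\in\Pi(\mu_h,\nu_h)$ satisfies
\[
\mathcal{E}(\gamma_h)\le\Big(\lambda^2a^2+4\lambda\wt b\,(W+\wt e\,)\Big)^{\frac12}+b
\le2\lambda^{\frac12}\wt e^{\,\frac12}(W+\wt e\,)^{\frac12}+\lambda a+b.
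\]
\end{Corollary}

\begin{proof}
Optimality of $\gamma_h$ was used only in \eqref{eq:cost}, which now reads $\|X'-Y\|\le K+2b+\ve=K+2\wt b$. Consequently $\|X'-Y\|^2-K^2\le4\wt b(W+\wt e\,)$, and we conclude from \eqref{eq:avg} as before.
\end{proof}

\begin{Corollary}[stability of inexact plans in $W_2$]\label{C:W2}
Let $\gamma:=(id,T)_\#\mu$. Every $\gamma_h\in\Pi(\mu_h,\nu_h)$ satisfies
\[
W_2(\gamma,\gamma_h)\le2\lambda^{\frac12}\wt e^{\,\frac12}(W+\wt e\,)^{\frac12}+e.
\]
\end{Corollary}

\begin{proof}
We use the same coupling of $\gamma$ and $\gamma_h$ as \cite{LN}. For the vectors in \eqref{eq:chain} we have $(X,T(X))\sim\gamma$ and $(X',Y')\sim\gamma_h$, so
\[
W_2(\gamma,\gamma_h)\le\|X-X'\|+\|T(X)-Y'\|\le e+\|T(X)-Y\|.
\]
The law of $(X,Y)$ belongs to $\Pi(\mu,\nu)$, and
\[
\|X-Y\|\le e+W_2(\mu_h,\nu_h)+\ve\le W+2\wt e.
\]
Apply Corollary \ref{C:L2} to this law, with unperturbed marginals and identity plans in place of $\alpha_h,\beta_h$. It gives $\|T(X)-Y\|^2\le4\lambda\wt e\,(W+\wt e\,)$, as required.
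\end{proof}

We end the section by relating the proof of Theorem \ref{T:main} to earlier work.

\begin{enumerate}[$\bullet$]
\item The ingredients are known. The gluing of $\alpha_h,\gamma_h,\beta_h$ and the comparison of costs by the triangle inequality come from \cite{Gig,LN}; we append one more vector, $Z$. The cancellation of $u$ is the one in \cite{Gig}, because $u=\varphi^*\circ T$, although we do not need this identity. The increment $V$ is the classical choice in the proof of cocoercivity of gradients \cite[Theorem 2.1.5]{Nes}, and it also appears in \cite[Lemma 7]{WW}. Competitors built from $T$ and a coupling of the marginals, such as $(X',T(X))$, are used in \cite{MBNW,BM}.

\item The simplification comes from taking the step $V$ at the perturbed point $X'$, as the middle leg of a path from $X$ to $Z$. For $X'=X$, the averaged inequality \eqref{eq:avg} reduces to \cite[Proposition 3.1]{LN}. For $Z=X$, the pointwise inequality \eqref{eq:sum} reduces to the Lipschitz bound \cite[Lemma 2.3]{LN}. The earlier route, even with the shortcut of \cite{WW}, needs these two special cases as separate results and then has to combine them. The sum \eqref{eq:sum} gives the combined statement directly from \eqref{eq:taylor}.

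\item The same choice accounts for the better bound. We compare two plans in $\Pi(\mu_h,\nu)$ rather than two plans in $\Pi(\mu,\nu)$, so the excess in \eqref{eq:cost} is $2b$ instead of $2(a+b)$.
\end{enumerate}

\section{Application to Semi-Discrete Schemes}\label{S:semi}

Let $\nu$ have a density, and let $\mu_h=\sum_{i=1}^Nf_i\delta_{x_i}$ with distinct nodes $x_i$ and weights $f_i>0$. A semi-discrete scheme computes the optimal plan between $\mu_h$ and $\nu$. This plan has the form $\gamma_h=\sum_i\delta_{x_i}\otimes\nu|_{F_i}$, where the Laguerre cells $F_i$ satisfy $\nu(F_i)=f_i$. Let $m_i:=f_i^{-1}\int_{F_i}y\,d\nu(y)$ be their barycenters.

\begin{Corollary}[semi-discrete error]\label{C:semi}
We have
\[
\sum_{i=1}^Nf_i|T(x_i)-m_i|^2\le\sum_{i=1}^N\int_{F_i}|T(x_i)-y|^2\,d\nu(y)\le\lambda^2W_2(\mu,\mu_h)^2.
\]
\end{Corollary}

\begin{proof}
The first inequality is Jensen's. The middle term equals $\mathcal{E}(\gamma_h)^2$. Apply Theorem \ref{T:main} with $\alpha_h$ optimal, $\nu_h=\nu$ and $\beta_h=(id,id)_\#\nu$, so that $b=0$.
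\end{proof}

If $W_2(\mu,\mu_h)\le h$, then $\mathcal{E}(\gamma_h)\le\lambda h$, which improves the rate $O(h^{1/2})$ of \cite[Theorem 4.1]{LN}. This linear bound is due to Balakrishnan and Manole \cite[Corollary 2]{BM}, who state it for strictly convex $\varphi$.

\section{Application to Fully-Discrete Schemes}\label{S:fully}

Let $\mu_h$ be as in Section \ref{S:semi}, and let $\nu_h=\sum_{j=1}^Mg_j\delta_{y_j}$. A fully-discrete scheme returns a plan $\gamma_h=\sum_{i,j}\gamma_{ij}\delta_{(x_i,y_j)}\in\Pi(\mu_h,\nu_h)$, possibly inexact. Its barycentric map is $T_h(x_i):=f_i^{-1}\sum_j\gamma_{ij}y_j$. We recover \cite[Theorem 5.1]{LN} with an explicit constant.

\begin{Corollary}[fully-discrete error]\label{C:fully}
Let $0<h\le\min\{\lambda,\lambda^{-1}\}$ and $\gamma=(id,T)_\#\mu$. Suppose that $W_2(\mu,\mu_h)\le C_1h$ and $W_2(\nu,\nu_h)\le C_1h$, and that $\ve\le C_2h$ in \eqref{eq:eps}. Then
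\[
\Big(\sum_{i=1}^Nf_i|T(x_i)-T_h(x_i)|^2\Big)^{\frac12}\le\mathcal{E}(\gamma_h)\le C(\lambda h)^{\frac12},
\qquad W_2(\gamma,\gamma_h)\le C(\lambda h)^{\frac12},
\]
where $C:=2C_0^{1/2}(W+C_0)^{1/2}+2C_1$ and $C_0:=2C_1+C_2/2$.
\end{Corollary}

\begin{proof}
The first inequality is again Jensen's. Take $\alpha_h,\beta_h$ optimal, so that $a,b\le C_1h$ and $\wt e\le C_0h$. The restriction on $h$ gives $h\le1$ and $\max\{h,\lambda h\}\le(\lambda h)^{1/2}$. Hence $W+\wt e\le W+C_0$, and both $\lambda a+b$ and $e$ are at most $2C_1(\lambda h)^{1/2}$. Corollaries \ref{C:L2} and \ref{C:W2} now give the other two inequalities.
\end{proof}

\end{document}
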